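# A Uniform 1/t Law for Diffusing and Annihilating Smoothed Coulomb Charges

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study N positive and N negative particles on a flat torus. They interact through a smooth kernel k, and at least the positive ones diffuse. Opposite pairs are removed at a rate that dominates a multiple of |∇²k|. First, for smoothed Coulomb kernels with −∇²k ≥ 0 in dimension d ≥ 3, we prove that the expected density at time t ≥ 1 is at most C/t on every cubic torus of side at least one. The constant does not depend on N, on the volume or on the initial configuration, and no mean-field limit is taken. The order 1/t is optimal in the worst case. In dimension two the bound holds up to a factor log²(2+t). Second, for positive definite kernels whose Laplacian decays at an integrable power rate, we show that the Poisson equation at large scales is decisive. If it fails, the density has no bound that is uniform over configurations and rectangular tori. If it holds, such a bound exists, and for sufficiently strong noise it decays at the rate above.

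## I. Introduction

Hochreiter and Obermayer [1] treat model samples and data samples as opposite charges and ask which kernel makes them cancel from every starting position. Their answer is the Poisson equation, with convergence at rate 1/t. This idea later led to Coulomb GANs [2].

Their argument concerns continuous densities. It also ends with −∇²k being a delta function, which no smooth kernel satisfies. An algorithm has finitely many samples and a smooth kernel, and as the samples cancel, the survivors become too sparse for a density to describe them at the scale of the kernel. We show that both conclusions of [1] have counterparts in this setting when noise is present.

Convergence of the Coulomb flow for densities is proved in [3], [4], and particle approximations of that flow are studied in [5]. For particles of both signs, the known results include a continuum limit with annihilation on the line [6], a planar mean-field limit without annihilation [7], and planar well-posedness with annihilation [8].

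In physics this is the reaction A + B → ∅. For uncharged particles the classical 1/t law fails in low dimension, because the two species segregate [9], [10]. Bramson and Lebowitz [11] proved for random walks with equal Poisson initial densities that the density has order t^{−d/4} when d ≤ 4. Long-range forces have been studied by scaling arguments and closure approximations [12], [13], which suggest that Coulomb forces restore the exponent 1. We prove the upper bound in this prediction for smoothed charges, from every initial configuration, with a logarithmic loss when d = 2. We know of no earlier decay bound for annihilating Coulomb particles in dimension d ≥ 2 that is uniform in the volume.

The proof never estimates the electric field, which can be arbitrarily large. It uses only the divergence of the field. We follow the entropy relative to a Poisson process whose intensity decreases in time. The tools come from the relative entropy method [14] (see [15] for reacting particles), Nash's decay argument [16], and lower bounds for the dilute Bose gas [17], [18].

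Point charges are not covered. Our lower bound is a worst-case bound, in which the initial density depends on t. We do not prove a matching lower bound for a fixed Poisson initial density.

## II. The Particle Model

Let d ≥ 2 and put θ = −∇²k. Let κ ≥ 0 be the removal rate, with κ ≢ 0. Throughout we assume that θ and κ are smooth and even on ℝ^d, that they and all their derivatives are O(|x|^{−d−α}) for some α ∈ (0,1], and that

$$|\theta|\le M\kappa$$

for some constant M. The *charge* of the kernel is q = ∫θ. Since ℓ^dθ(ℓx) → qδ(x) as ℓ → ∞, the condition q > 0 is the Poisson equation at large scales.

For d ≥ 3 the Plummer kernel (1+|x|²)^{−(d−2)/2} has θ > 0, and one may take κ = θ. The same holds for −log(1+|x|²) when d = 2. Gaussian kernels, and the kernels (1+|x|²)^{−p/2} with p > d−2, have q = 0.

Let T be a rectangular flat torus with volume |T| and shortest side W ≥ 1. We write u_T for the periodization of a function u. The periodic kernel k_T is the mean-zero solution of

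$$-\nabla^2k_T=\theta_T-q/|T| .$$

Initially there are N positive particles a_i and N negative particles b_j, at arbitrary positions. The surviving particles create the field

$$E(x)=-\sum_i\nabla k_T(x-a_i)+\sum_j\nabla k_T(x-b_j)$$

and move according to

$$da_i=E(a_i)\,dt+\sqrt{2D}\,dw_i,\qquad db_j=-mE(b_j)\,dt+\sqrt{2mD}\,dw'_j .$$

Here D > 0, m ≥ 0, and the Brownian motions are independent. Each pair (a_i, b_j) is removed at rate κ_T(a_i − b_j), as in Doi's model [19]. The case m = 0 describes learning from fixed data.

We write ⟨·⟩ for expectation. Let n(t) be the number of surviving positive particles, and put

$$\bar n=\langle n\rangle,\qquad \rho(t)=\bar n(t)/|T| .$$

For t ≥ 1 the *worst-case density* ρ\*(t) is the supremum of ρ(t) over all tori with W ≥ √t, all N and all initial configurations. Finally, put

$$g(t)=1\quad(d\ge3),\qquad g(t)=\log(2+t)\quad(d=2).$$

Constants c, C > 0 may depend on d, θ, κ, m and a lower bound for D. Unless stated otherwise, they do not depend on T, N, t or the configuration.

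## III. Uniform Convergence

**Theorem 1 (The 1/t Law)** *Assume that θ ≥ 0 and θ(0) > 0. Then the following holds for every D > 0 and m ≥ 0.*

*(a) Let t ≥ 1. If W ≥ √t, or if T is a cube, then for every N and every initial configuration*

$$\rho(t)\le C\,g(t)^2/t .$$

*(b) For t ≥ 1 we have ρ\*(t) ≥ c/t.*

*(c) Let d ≥ 3 and let T be a cube. The supremum, over N and over configurations, of the expected time until no particle is left lies between c|T| and C|T|.*

**Proof.** Inequalities (1), (2), (4) and (7) below do not use the sign of θ. They are used again in Theorem 2.

**STEP 1 — We derive a differential inequality for the entropy.**

The positive species is mobile, and so is the negative one if m > 0. Let s ∈ {1,2} be the number of mobile species. Sums over σ run over these species, with mobilities m₊ = 1 and m₋ = m.

If m > 0, a state is z = (a_1,…,a_n, b_1,…,b_n), with reference measure da db/(n!)². Let F be the density of the law, symmetric within each species, and put f = F.

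If m = 0, a state is z = (a_1,…,a_n, A), where A is the set of labels of the n surviving negative particles. The reference measure is da/n! for each A. Let F be the symmetric density of the law, let π(A) be the probability of A, and put f = F/π(A).

The forward equation for F is a finite triangular system of uniformly parabolic equations with smooth coefficients. Hence F is smooth and positive for t > 0.

For λ > 0 we define

$$H_\lambda=\langle\log f\rangle-s\bar n\log\lambda+s\lambda|T| .$$

This is the entropy of the mobile particles relative to s independent Poisson processes of intensity λ. If m = 0, it is taken conditionally on A and then averaged. The variational inequality for entropy, applied to β times the number of mobile particles, gives

$$H_\lambda\ge s\big(\beta\bar n-(e^\beta-1)\lambda|T|\big)\qquad(\beta\in\mathbb R).\tag{1}$$

In particular H_λ ≥ 0 and n̄ ≤ H_λ + 2λ|T|.

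For a mobile species σ with positions x_i we put

$$I_\sigma=\Big\langle\sum_i|\nabla_{x_i}\log f|^2\Big\rangle,\qquad \Theta_\sigma=\sum_{i\ne j}\theta_T(x_i-x_j).$$

Each particle sees n opposite and n−1 like particles. The divergence of the drift in all mobile coordinates is therefore

$$\sum_\sigma m_\sigma\big(\Theta_\sigma+qn/|T|\big)-(1+m)\sum_{i,j}\theta_T(a_i-b_j).$$

Let κ_{ij} = κ_T(a_i − b_j), and let z^{ij} be the state after this pair is removed. For constant λ, integration by parts gives

$$\begin{aligned}\frac{d}{dt}H_\lambda={}&-\sum_\sigma m_\sigma\big(DI_\sigma+\langle\Theta_\sigma\rangle+q\bar n/|T|\big)\\&+\Big\langle\sum_{i,j}\Big[(1+m)\theta_T(a_i-b_j)+\kappa_{ij}\log\frac{\lambda^sf(z^{ij})}{f(z)}\Big]\Big\rangle .\end{aligned}$$

For m = 0 this is obtained by subtracting the derivative of ⟨log π(A)⟩ from that of ⟨log F⟩. Only removals contribute to the former.

We use θ_T ≤ Mκ_T and log u ≤ u. The second line is then at most

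$$e^{(1+m)M}\lambda^s\Big\langle\sum_{i,j}\kappa_{ij}\,\frac{f(z^{ij})}{f(z)}\Big\rangle .$$

The denominator cancels against the density. If m > 0, integration over the removed pair gives |T|‖κ‖₁, and the remaining integral of F is at most 1. If m = 0, each conditional density f(·, A∖{j}) has integral 1. The expectation then equals Σ_A π(A)|A|‖κ‖₁ = n̄‖κ‖₁.

For a nonincreasing intensity λ(t) we have thus shown that

$$\frac{d}{dt}H_\lambda\le-\sum_\sigma m_\sigma\big(DI_\sigma+\langle\Theta_\sigma\rangle+q\bar n/|T|\big)+C\big(\lambda^2|T|+\lambda\bar n\big)+s\bar n\frac{|\lambda'|}{\lambda}.\tag{2}$$

Now we use the sign of θ. Choose r ∈ (0,1] with θ ≥ θ(0)/2 on the ball of radius r. Let P_σ be the number of ordered pairs of distinct particles of species σ at distance at most r. Then Θ_σ ≥ cP_σ and q > 0. With the dissipation

$$\mathcal D=\sum_\sigma\big(I_\sigma+\langle P_\sigma\rangle\big)+\bar n/|T|$$

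we obtain

$$\frac{d}{dt}H_\lambda\le-c\,\mathcal D+C\big(\lambda^2|T|+\lambda\bar n\big)+s\bar n\frac{|\lambda'|}{\lambda}.\tag{3}$$

**STEP 2 — We show that crowded boxes of any size cost dissipation.**

An *ℓ-tiling* is a grid partition of T into congruent boxes with sides in [ℓ/2, ℓ]. One exists whenever ℓ ≤ W. Let n_B be the number of particles of species σ in the box B. We claim that for ℓ ≥ 1

$$\Big\langle\sum_B\frac{n_B(n_B-1)}{|B|}\Big\rangle\le Cg(\ell)\big(I_\sigma+\langle P_\sigma\rangle\big).\tag{4}$$

This is a crude form of the Bose gas bounds in [17], [18]. We prove it because we need it at all densities.

We begin with one particle. Let Q be a box with sides in [w/2, w], where w ≥ r/√d, and let y ∈ Q. For u ∈ H¹(Q),

$$\frac1{|Q|}\int_Qu^2\le Cg(w)\int_Q\big(|\nabla u|^2+1_{|x-y|\le r}\,u^2\big)\,dx.\tag{5}$$

To see this, consider the convex sets S_j = Q ∩ {|x−y| ≤ 2^j r}, up to the first one that equals Q. Their volumes are comparable to 2^{jd}. By the L¹ Poincaré inequality, the means of u on S_j and S_{j+1} differ by at most C2^{j(1−d)}∫_{S_{j+1}}|∇u|. Summing over j, we find for the means on Q and S_0 that

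$$|u_Q-u_{S_0}|\le C\int_Q\frac{|\nabla u(x)|}{(1+|x-y|)^{d-1}}\,dx\le Cg(w)^{1/2}\|\nabla u\|_2 .$$

Together with ∫_Q(u−u_Q)² ≤ Cw²‖∇u‖₂², this gives (5).

To prove (4), put u = √F and split the state space according to the box in which each particle lies. Freeze all coordinates except those of the ν particles of species σ in a box B, and let P count their close pairs. It suffices to show for ν ≥ 2 that

$$\frac{\nu^2}{|B|}\int_{B^\nu}u^2\le Cg(\ell)\int_{B^\nu}\big(|\nabla u|^2+Pu^2\big).\tag{6}$$

Put J = ⌊(ν/2)^{1/d}⌋, so that 2^{−d−1}ν ≤ J^d ≤ ν/2.

Suppose first that ℓ/J ≥ r/√d. Divide B into J^d congruent boxes Q and fix the box of every particle. At least ν − J^d ≥ ν/2 particles have a companion in their box. For each of them apply (5) in its own coordinate, with y the position of a companion. Summing gives (6), because (ν/2)/|Q| ≥ cν²/|B|.

Suppose next that ℓ/J < r/√d. Then J′ = ⌈ℓ√d/r⌉ is at most J. Divide B into J′^d congruent boxes, each of diameter at most r. By the Cauchy–Schwarz inequality,

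$$P\ge\nu^2/J'^d-\nu\ge\nu^2/(2J'^d)\ge c\nu^2/|B| .$$

This proves (6), and hence (4).

**STEP 3 — We bound the entropy by the occupation numbers.**

For every ℓ-tiling, with any ℓ > 0, we claim that

$$H_\lambda\le\sum_\sigma\Big(C\ell^2I_\sigma+\Big\langle\sum_Bn_B\log\frac{n_B}{\lambda|B|}\Big\rangle+\lambda|T|\Big).\tag{7}$$

If m = 0, we argue conditionally on A and average at the end. Split the state space into sectors according to the occupation numbers of all mobile species. A sector has reference measure

$$Z=\prod_\sigma\prod_B\frac{|B|^{n_B}}{n_B!}$$

and some probability p ≤ 1. By symmetry, the conditional law in the sector is described by the density fZ/p with respect to the uniform probability measure on a product of boxes.

That measure satisfies the logarithmic Sobolev inequality ∫φ log φ ≤ Cℓ²∫|∇φ|²/φ for probability densities φ, with an absolute constant C. This is the inequality on an interval together with tensorization [20]. Averaging over the sectors gives

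$$\langle\log f\rangle\le C\ell^2\sum_\sigma I_\sigma+\langle\log p\rangle-\langle\log Z\rangle .$$

Since log p ≤ 0 and n_B! ≤ n_B^{n_B}, we obtain (7).

**STEP 4 — We show that the density is bounded after unit time, whatever N is.**

Take λ = 1 and put h = H_1/|T| and y = 1 + 𝒟/|T|. For a 1-tiling put

$$X=\frac1{|T|}\sum_\sigma\Big\langle\sum_Bn_B^2\Big\rangle .$$

By (4) we have X ≤ C(y+ρ), and by the Cauchy–Schwarz inequality ρ² ≤ CX. Hence X ≤ Cy and ρ ≤ Cy^{1/2}.

Divide each box into J^d congruent parts, with J = ⌈y^{1/2}⌉, and apply (7) to this finer tiling. A part contains no more particles than its box. Using ν log ν ≤ 3ν^{4/3} and Jensen's inequality, we get

$$h\le Cy/J^2+CX^{2/3}+C\rho\log(2J)+C\le Cy^{2/3}.$$

Inequality (3) now gives

$$h'\le-cy+C(1+\rho)\le-\tfrac c2\,y+C\le-c'h^{3/2}+C .$$

Since h is finite for every t > 0, comparison with the corresponding differential equation yields

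$$H_1(t)+\bar n(t)\le C(1+t^{-2})|T|.\tag{8}$$

**STEP 5 — We prove the upper bound (a).**

Take λ = 1/t and write H = H_{1/t}(t). By (1) and (3),

$$H'\le-c\,\mathcal D+C_1H/t+C_1|T|/t^2.\tag{9}$$

Let η ∈ (0,1] be a constant to be chosen. We consider times t ≥ t₀ = 1/η, with t ≤ W² unless T is a cube. We claim that

$$H\le C_2\,\eta\,t\,\mathcal D+C_\eta\,g(t)^2|T|/t,\tag{10}$$

where C₂ does not depend on η.

Put ℓ = √(ηt) ≥ 1, and suppose first that ℓ ≤ W. Apply (7) to an ℓ-tiling. Its first term is at most Cηt𝒟. With u = tn_B/|B|, a box contributes (|B|/t) u log u to its second term.

If n_B ≤ 1, then u ≤ 2^d t/ℓ^d ≤ 2^d/η. Such a box contributes at most C_η|B|/t.

If n_B ≥ 2, we use u log u ≤ εu² + Cε^{−2} with ε = η/g(t). Such a box contributes at most

$$2\varepsilon t\,\frac{n_B(n_B-1)}{|B|}+C\varepsilon^{-2}\frac{|B|}{t}.$$

Summing over the boxes and using (4) gives (10).

If ℓ > W, then T is a cube, and we use the W-tiling with the single box B = T. Since 𝒟 contains the term n̄/|T|, inequality (4) gives ⟨n²⟩/|T| ≤ Cg(t)𝒟. The bound u log u ≤ εu² + Cε^{−2} again yields (10).

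Choose η so small that c/(C₂η) ≥ C₁ + 2. Then (9) and (10) give

$$H'\le-2H/t+Cg(t)^2|T|/t^2,\qquad\text{that is,}\qquad(t^2H)'\le Cg(t)^2|T| .$$

By (8), H(t₀) ≤ H_1(t₀) + s n̄(t₀) log t₀ ≤ C|T|. Integration gives H ≤ Cg(t)²|T|/t, and (1) gives the same bound for n̄. The times 1 ≤ t ≤ t₀ are covered by (8). This proves (a).

**STEP 6 — Lower bounds and conclusion.**

Start the mobile particles independently and uniformly, and take the constant intensity λ = N/|T|. Then H_λ is continuous at t = 0, and

$$H_\lambda(0)=s\log\big(N!\,e^N/N^N\big)\le2(1+\log N).$$

By (3), H_λ(t) ≤ 2(1 + log N) + CλNt. There are therefore constants N₀ and c₀ such that H_λ(t) ≤ N/8 whenever N ≥ N₀ and λt ≤ c₀. Taking β = −log 2 in (1), we obtain

$$\bar n(t)\ge N/2\qquad\text{if }N\ge N_0\text{ and }Nt\le c_0|T|.\tag{11}$$

A large cube with N = ⌊c₀|T|/t⌋ gives (b), since the random start is a mixture of deterministic ones.

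For (c), part (a) shows that a particle survives until time C′|T| with probability at most 1/2, for a suitable C′ and from every configuration. By the Markov property the expected extinction time is at most 2C′|T|. Conversely, (11) with N = N₀ shows that a particle survives until time c₀|T|/N₀ with probability at least 1/2. ∎

The noise cannot be dropped from Theorem 1. Suppose that D = 0 and that κ has compact support. A chessboard arrangement of the charges, with spacing larger than the range of κ, is then stationary by symmetry.

**Corollary (Sample-Based Learning)** *Assume the hypotheses of Theorem 1, with d ≥ 3 and m = 0. Place N data points and N model samples anywhere on the unit torus. Put ε = N^{−1/d} and let T be the cube of side 1/ε. Move the model samples with the kernel ε^{2−d}k_T(x/ε), charges ±1/N and diffusivity Dε². Match opposite pairs at rate κ_T(x/ε). Matched pairs stay in place and are dropped from the field.*

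*Then the expected unmatched fraction at time t ≥ 1 is at most C/t. If κ has compact support, the expected 1-Wasserstein distance between the model sample and the data is at most C(1/t + N^{−1/d}).*

**Proof.** The map x ↦ x/ε turns this process into the model of Section II with |T| = N. The expected unmatched fraction is then ρ(t). If κ has compact support, matched points lie within distance Cε of each other. The others can be paired at bounded cost. ∎

Thus any fixed fraction below one is matched, in expectation, within a time independent of N and of the data. In such a time the noise alone moves a sample only a distance of order N^{−1/d}.

## IV. The Poisson Equation

We now drop the assumption θ ≥ 0. As in [1], we assume instead that k is positive definite. By this we mean that the Fourier transform satisfies θ̂ ≥ 0. In particular q = θ̂(0) ≥ 0.

**Theorem 2 (Poisson Equation at Large Scales)** *Assume that k is positive definite and satisfies the assumptions of Section II. Let m ≥ 0.*

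*(a) If q = 0, then ρ\*(t) = ∞ for every t ≥ 1 and every D > 0.*

*(b) If q > 0, then ρ\* is bounded on [1,∞) for every D > 0.*

*(c) If q > 0, there is D₀ = D₀(d,θ) such that for D ≥ D₀ and t ≥ 1*

$$c/t\le\rho^*(t)\le C\,g(t)^2/t .$$

For strong enough noise, therefore, ρ\*(t) → 0 holds exactly when q > 0. The examples that prove (a) are long rectangular tori.

**Proof.**

**STEP 1 — We show that for q = 0 the forces cannot bring distant charges together.**

Fix t ≥ 1, W ≥ √t and any ρ₀ > 0. Let T have sides L, W, …, W, and put N = ⌈ρ₀|T|⌉. We let L → ∞. In this step constants may depend on t, W, ρ₀ and D. Thus N = O(L).

Positive definiteness gives

$$\sup|k_T|=k_T(0)=\frac1{|T|}\sum_{\xi\ne0}\frac{\hat\theta(\xi)}{|\xi|^2},$$

where ξ runs over the dual lattice. The frequencies with a nonzero transversal component contribute O(1), because θ̂ decays rapidly. The others contribute

$$CL\sum_{j\ne0}j^{-2}\,\hat\theta(2\pi j/L,0,\dots,0).$$

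This is o(L) by dominated convergence, since θ̂(0) = 0. Hence sup|k_T| = o(L).

Place all positive particles at 0 and all negative ones at (L/2,0,…,0). Denote the surviving particles by x_i, their signs by e_i and their mobilities by m_i. The energy

$$U=\tfrac12\sum_{i,j}e_ie_j\,k_T(x_i-x_j)$$

is nonnegative, and U(0) = o(L³). Each of the at most N removals changes it by o(L²), uniformly over configurations. Between removals its Itô drift is −Σm_i|E(x_i)|² + O(L²). Consequently

$$\Big\langle\int_0^t\sum_im_i|E(x_i)|^2\,dt'\Big\rangle=o(L^3).$$

By the Cauchy–Schwarz inequality and Doob's inequality, the squared maximal displacements of the particles have expected sum o(L³). The expected number of particles that move a distance L/8 before time t is therefore o(L).

Two opposite particles that have not moved this far are at least L/4 apart in the first coordinate. There κ_T ≤ CL^{−1−α}. The expected number of removals of such pairs is at most CN²L^{−1−α} = o(L).

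It follows that n̄(t) = N − o(L), so ρ\*(t) ≥ ρ₀. Since ρ₀ was arbitrary, (a) follows.

**STEP 2 — We show that for q > 0 dense configurations dissipate entropy.**

We use Ruelle's superstability argument [21]. From now on P_σ is defined with r = 1.

Choose a real Schwartz function ζ that is positive on the closed unit ball and whose Fourier transform is supported in a small ball around 0. A small positive multiple χ of ζ² then satisfies χ ≥ 0 and χ̂ ≤ θ̂. So θ − χ and its periodizations are positive definite. It follows that

$$\Theta_\sigma\ge c_1P_\sigma-Cn\tag{12}$$

for some c₁ > 0. The same inequality holds for finite configurations in ℝ^d, with θ in place of θ_T.

By (2) and (12), inequality (3) holds with an additional term Cn̄ on the right. For λ = 1 such a term is already present. Step 4 of Theorem 1 therefore applies unchanged and gives (8). This proves (b).

**STEP 3 — We show that strong noise controls the negative part of θ at low density.**

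The term Cn in (12) is too large when the density is small. We claim that there are R and C₃, depending only on d and θ, such that for W ≥ R

$$\langle\Theta_\sigma\rangle\ge c\,\langle P_\sigma\rangle-C_3I_\sigma-C\bar n/W^d.\tag{13}$$

We average over translations of a tiling, a device used for Coulomb systems in [22]. If the boxes have sides R_1,…,R_d, put ω(x) = ∏_l(1−|x_l|/R_l)₊. For any bounded function v,

$$\operatorname*{avg}_{\text{translations}}\ \sum_B\ \sum_{\substack{i\ne j\\x_i,x_j\in B}}v(x_i-x_j)=\sum_{i\ne j}(v\omega)_T(x_i-x_j).\tag{14}$$

On the left, differences are computed inside B, regarded as a box in ℝ^d.

We first bound the number of pairs at each distance. For ℓ ≥ 1 let

$$P^{(\ell)}=\sum_{i\ne j}(1_{|x|\le\ell})_T(x_i-x_j).$$

If 4dℓ ≤ W, take a 4dℓ-tiling and v = 1 in (14). Then ω ≥ 1/2 on the ball of radius ℓ. If 4dℓ > W, take a W-tiling, for which P^{(ℓ)} ≤ C(ℓ/W)^d Σ_B n_B². In both cases (4) gives

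$$\langle P^{(\ell)}\rangle\le C\ell^d\big[g(\ell)(I_\sigma+\langle P_\sigma\rangle)+\bar n/W^d\big].$$

Put ψ(x) = (1+|x|)^{−d−α/2}. Summing over dyadic ℓ yields

$$\Big\langle\sum_{i\ne j}\psi_T(x_i-x_j)\Big\rangle\le C\big(I_\sigma+\langle P_\sigma\rangle+\bar n/W^d\big).\tag{15}$$

Now let v = θ − c₂1_{|x|≤1}, where 0 < c₂ ≤ c₁/2 is so small that ∫v ≥ q/2. Take an R-tiling. We have |v(1−ω)| ≤ CR^{−α/2}ψ, and so ∫vω ≥ q/4 when R is large.

For ν particles in one box B, put V = Σ_{i≠j}v(x_i−x_j). We show that

$$\int_{B^\nu}Vu^2\ge-C_R\int_{B^\nu}|\nabla u|^2\qquad\text{for all }\nu\text{ and all }u\in H^1(B^\nu).\tag{16}$$

For ν ≤ 1 we have V = 0. For general ν, (12) gives V ≥ (c₁/2)P − Cν, and a subdivision of B into boxes of diameter at most 1 gives P ≥ cν²/R^d − ν. Hence V ≥ 0 once ν ≥ ν₀(R).

For 2 ≤ ν < ν₀ we have |V| ≤ K for some K = K(R). The mean of V over B^ν is ν(ν−1)|B|^{−1}∫vω, which is at least some μ = μ(R) > 0. Write u = ū + u′, where ū is the mean of u. With respect to the normalized measure,

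$$\int Vu^2\ge\mu\bar u^2-2K|\bar u|\,\|u'\|_2-K\|u'\|_2^2\ge-(K+K^2/\mu)\|u'\|_2^2 .$$

The Poincaré inequality completes the proof of (16).

Apply (16) to u = √F, box by box, as in Step 2 of Theorem 1. The expectation of the left side of (14) is then at least −C_R I_σ. Together with (15), this gives

$$\langle\Theta_\sigma\rangle\ge c_2\langle P_\sigma\rangle-C_RI_\sigma-CR^{-\alpha/2}\big(I_\sigma+\langle P_\sigma\rangle+\bar n/W^d\big).$$

The last constant C does not depend on R. We fix R with CR^{−α/2} ≤ c₂/2 and obtain (13).

**STEP 4 — Conclusion.**

Let D ≥ D₀ = C₃ + 1 and W ≥ R. By (2) and (13), inequality (3) holds with the additional term Cn̄/W^d on the right.

For t ≤ W² this term is at most Cn̄/t, so (9) remains valid. Since (8) holds by Step 2, Step 5 of Theorem 1 gives the upper bound in (c) for t ≥ R². For smaller t it follows from (b).

For the lower bound we repeat Step 6 of Theorem 1 on a large cube. The additional term contributes at most CNt/W^d to the entropy. For fixed t this is o(N) as the cube grows. Hence n̄(t) ≥ N/2 for N = ⌊c₀|T|/t⌋ with a sufficiently small c₀, and so ρ\*(t) ≥ c/t. ∎
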